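\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{Localization of several radioactive sources on the plane:\\ exact rates and the number of detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the localization of $m$ identical sources from the Poisson processes recorded by $K$ detectors, in the asymptotics of large signals. The sources may be arbitrarily close. We find the exact order of the minimax error for every $m$, every order $\kappa\geq0$ of the signal fronts and every separation of the sources. The maximum likelihood estimator attains it without knowing the separation. For separated sources we also obtain limit distributions. These results hold for every network of detectors which is, up to a constant, as informative as any other. A network has this property if it is not covered by $m$ lines, and so does almost every network of at least $13\sqrt m$ detectors. For sufficiently smooth fronts more than $\sqrt{m/2}$ detectors are necessary.
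\end{abstract}

\noindent MSC 2020 Classification: 62M05, 62F12, 62C20.

\noindent\textsl{Key words: Poisson process, source localization, minimax rate, cusp-type singularity, identifiability.}

\section{Introduction}

Consider $m$ identical radioactive sources at unknown points of a plane region, and $K$ detectors at known points. All sources are switched on at time zero. The counting rate of a detector rises whenever the signal of one more source reaches it, but the detector cannot tell which source causes which rise. We ask how accurately the positions can be estimated when the intensities are proportional to a large number $n$, and which networks of detectors reach this accuracy.

One source was treated in \cite{CDK,CK,FKT}. For two sources, Chernoyarov, Dachian, Farinetto and Kutoyants \cite{CDFK} proved limit theorems with the rates $n^{-1/2}$, $n^{-1/(2\kappa+1)}$ and $n^{-1}$ for smooth, cusp-type and change-point type fronts. The last two concern Bayesian estimators only. They also showed that two identical sources are identifiable unless the detectors lie on a cross, that is, on two orthogonal lines. For identical sources their limit theorems apply to compact sets on which the sources stay apart.

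For $m$ sources, uniqueness has been studied in related models. Jin and Zhou \cite{JZ} proved that the unlabeled distances to any $2m+1$ points in general position determine the sources, while $2m$ points may fail. Generic points can be far fewer, as follows from results on projections \cite{LS,MPS} (see Section~4). Errors of estimation for close sources were found by Hundrieser, Manole, Litskevich and Munk \cite{HMLM} when a smoothly blurred Poisson image of the sources is observed. They obtained the global rate $n^{-1/(2m)}$, and local rates for separations of order at least $n^{-1/(4m(m+1))}$.

In the present work we determine the minimax rate in the model of \cite{CDFK} for any number of identical sources and all separations down to zero (Theorem~\ref{T1}). It is attained by the maximum likelihood estimator (MLE), for cusps and jumps as well. The form of the front matters in a new way: without separation, a front of order $\kappa$ gives the cusp rate $n^{-1/(2\kappa+1)}$ for all $\kappa<m-\frac12$, and not only for $\kappa<\frac12$. For separated sources we find the limit laws of the Bayesian estimators (BEs) and, if $\kappa>0$, of the MLE, allowing simultaneous arrivals (Theorem~\ref{T2}).

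These theorems rest on a quantitative form of identifiability, which we call completeness. Up to a constant, a complete network distinguishes every pair of configurations as well as any other network does. We prove that for sufficiently smooth fronts the smallest complete network has size of exact order $\sqrt m$ (Theorem~\ref{T3}). Identifiability alone is not enough. For two sources, there are networks not lying on a cross whose minimax error is the square root of the rate found in \cite{CDFK} (Theorem~\ref{T4}).

\section{Main results}

\subsection{Model of observations}

The sources $p_1,\ldots,p_m$, where $m\geq2$ is known, lie in a compact set $\A\subset\R^2$ with nonempty interior. They may coincide. The detectors $D_1,\ldots,D_K$ lie outside $\A$. We choose the units so that $\operatorname{diam}\A\leq1$ and the signals travel with unit speed. The arrival times are then $\tau_k(p_i)=|p_i-D_k|$. For $\vt=(p_1,\ldots,p_m)$ and an integer $n$, we observe independent Poisson processes $X_k$ on $[0,T]$ with intensities $n\lambda_k(\vt,t)$, where
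\[
\lambda_k(\vt,t)=\lambda_0+S_k(t)\sum_{i=1}^m\psi\bigl(t-\tau_k(p_i)\bigr).
\]

\noindent\textit{Conditions $\mathscr F$.}
\begin{description}
\item[$\mathscr F_1$.] \textit{We have $\lambda_0>0$, the functions $S_k$ are continuous and positive, the front $\psi$ is the distribution function of a probability measure on $[0,t_*]$, and $T>t_*+\max_k\max_{\A}\tau_k$.}
\item[$\mathscr F_2$.] \textit{The front has order $\kappa\geq0$: for some $\gamma>0$,}
\[
\Bigl|\int e^{-(\gamma+\mathrm i\omega)t}\dd\psi(t)\Bigr|\asymp(1+|\omega|)^{-\kappa},\qquad\omega\in\R.
\]
\end{description}
Here $A\lesssim B$ means $A\leq CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Positive constants $c,C$ may depend on the model, including $m$ and the network. They do not depend on $n$ or, except in Theorem~\ref{T2}, on the positions and separation of the sources.

We call $\psi$ a \emph{power front} if $\psi(t)=\beta t^\kappa$ for small $t>0$, with $\beta>0$, and either $\psi\in C^\infty(0,\infty)$, or $\kappa\leq1$ and $\psi(t)=\min(t/t_*,1)^\kappa$ for $t>0$, as in \cite{CDFK}. Power fronts satisfy $\mathscr F_2$. Indeed, put $z=\gamma+\mathrm i\omega$. For the linear ramp the transform is $(1-e^{-t_*z})/(t_*z)$. In all other cases it is equivalent to $\beta\Gamma(\kappa+1)z^{-\kappa}$ as $|\omega|\to\infty$, and $\gamma$ can be chosen to avoid its countably many zeros. The front of \cite{CDFK} with an exponent above $1$ also satisfies $\mathscr F_2$, but its order is $1$ because of the corner at $t_*$.

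Since the sources carry no labels, the error is measured by
\[
d(\vt,\vt')=\min_\pi\max_i|p_i-p'_{\pi(i)}|,
\]
where $\pi$ runs over the permutations. We write $d_k$ for the same distance between the two lists of arrival times at $D_k$. The ability of the network to distinguish $\vt$ from $\vt'$ is measured by
\[
h^2(\vt,\vt')=\sum_{k=1}^K\int_0^T\Bigl(\sqrt{\lambda_k(\vt,t)}-\sqrt{\lambda_k(\vt',t)}\Bigr)^2\dd t,
\]
because the Hellinger affinity of $\Pb_\vt$ and $\Pb_{\vt'}$ equals $e^{-nh^2/2}$.

We compare $h$ with a distance that does not involve the detectors. For a measure or distribution $\mu$ on $\R^\ell$, $\ell=1,2$, with Fourier transform $\hat\mu$, define the Sobolev norm
\[
\|\mu\|_*^2=\int_{\R^\ell}|\hat\mu(\omega)|^2(1+|\omega|^2)^{-\kappa-(\ell+1)/2}\dd\omega .
\]
Put $\mu_\vt=\sum_i\delta_{p_i}$ and $\rho(\vt,\vt')=\|\mu_\vt-\mu_{\vt'}\|_*$. We shall see that $h\lesssim\rho$ for every network.

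\begin{definition}
A network is complete if $h\gtrsim\rho$ on $\A^m\times\A^m$.
\end{definition}

By Theorem~\ref{T3}, any $2m+1$ detectors with no three on a line form a complete network, and so does almost every choice of $K\geq13\sqrt m$ detectors. In particular, a network is complete exactly when its distance $h$ dominates, up to a constant, that of each other network.

\subsection{Maximum likelihood and Bayesian estimators}

Up to a factor independent of $\vt$, the likelihood is
\[
L(\vt)=\exp\sum_{k=1}^K\Bigl\{\int_0^T\ln\lambda_k(\vt,t)\dd X_k(t)-n\int_0^T\lambda_k(\vt,t)\dd t\Bigr\}.
\]
It is upper semicontinuous. The MLE $\hat\vt_n$ is any measurable maximizer of $L$ over $\A^m$.

\subsubsection{Sources at arbitrary distances}

For $0\leq\Delta\leq1$, let $\Theta_\Delta$ be the set of $\vt\in\A^m$ with $|p_i-p_j|\geq\Delta$ for $i\neq j$. Thus $\Theta_0=\A^m$. Put
\[
\Omega(\eps,\Delta)=\int_0^1\Bigl(\frac{\eps}{s+\eps}\Bigr)^2\Bigl(\frac{\eps+\Delta}{s+\eps+\Delta}\Bigr)^{2m-2}s^{2\kappa}\dd s .
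\]
This function increases in both arguments. For large $n$, define $\varphi_n(\Delta)\in(0,1)$ by $n\,\Omega(\varphi_n(\Delta),\Delta)=1$. We shall check that, uniformly in $\Delta$,
\begin{equation}\label{rates}
\varphi_n(\Delta)\asymp
\begin{cases}
n^{-1/(2\kappa+1)},&0\leq\kappa<\frac12,\\[2pt]
\bigl(n\ln(2+n\Delta^2)\bigr)^{-1/2},&\kappa=\frac12,\\[2pt]
\min\bigl\{n^{-1/(2\kappa+1)},\ n^{-1/2}\Delta^{1/2-\kappa}\bigr\},&\frac12<\kappa<m-\frac12,\\[2pt]
\min\bigl\{(n\ln n)^{-1/(2m)},\ \bigl(n\ln\frac2\Delta\bigr)^{-1/2}\Delta^{1-m}\bigr\},&\kappa=m-\frac12,\\[2pt]
\min\bigl\{n^{-1/(2m)},\ n^{-1/2}\Delta^{1-m}\bigr\},&\kappa>m-\frac12.
\end{cases}
\end{equation}
For $\Delta=0$ each minimum equals its first term.

\begin{theorem}\label{T1}
Assume $\mathscr F$ and let the network be complete. There are $n_0$ and $\Delta_0>0$ such that for all $n\geq n_0$, $0\leq\Delta\leq\Delta_0$ and $x\geq1$,
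\begin{equation}\label{tail}
\sup_{\vt\in\Theta_\Delta}\Pb_\vt\bigl(d(\hat\vt_n,\vt)>x\varphi_n(\Delta)\bigr)\leq Ce^{-c\sqrt x}.
\end{equation}
In the same range, for each fixed $r>0$,
\begin{equation}\label{minimax}
\inf_{\bar\vt_n}\sup_{\vt\in\Theta_\Delta}\Ex_\vt\, d(\bar\vt_n,\vt)^r\asymp\sup_{\vt\in\Theta_\Delta}\Ex_\vt\, d(\hat\vt_n,\vt)^r\asymp\varphi_n(\Delta)^r,
\end{equation}
where the infimum is over all estimators. Moreover,
\begin{equation}\label{rootn}
\sup_{\vt\in\A^m}\Ex_\vt\,\rho(\hat\vt_n,\vt)^2\lesssim n^{-1}.
\end{equation}
If the network is not complete, the minimax lower bound in \eqref{minimax} still holds, and no estimator satisfies \eqref{rootn}.
\end{theorem}

\begin{proof}
We compare two configurations at each scale $s\in(0,1]$ separately. A smooth function $g$ on $\R^\ell$ is an \emph{$s$-test function} if $|\partial^\alpha g|\leq s^{-|\alpha|}$ for $0\leq|\alpha|\leq2m$. Let $N_s(\mu)$ be the supremum of $|\mu(g)|$ over these functions, and let $\tau_k\mu$ denote the image of $\mu$ under $\tau_k$. Outside a neighborhood of $\A$ we modify $\tau_k$ so that it is smooth with bounded derivatives. We need four lemmas.

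\begin{lemma}\label{L1}
Let $\nu_j=\sum_{i=1}^{2m}c_{ij}\delta_{x_{ij}}$ be real measures on $\R^\ell$ with $N_1(\nu_j)=1$. Along a subsequence, the indices $i$ split into groups so that $|x_{ij}-x_{i'j}|$ tends to $0$ within a group and to a limit in $(0,\infty]$ otherwise. Take the point with the smallest index in each group as its base point. Along a further subsequence, the part of $\nu_j$ belonging to a group $a$, translated so that its base point is the origin, converges in the norm $N_1$ to a distribution $U_a$. This distribution is supported at the origin and has order less than $2m$. At least one $U_a$ is nonzero.
\end{lemma}

\begin{proof}
Choose a subsequence on which all mutual distances converge in $[0,\infty]$. Let $\nu_{aj}$ be the translated part. Its points $x_1,\ldots,x_r$ lie in a ball of radius $\eta_j\to0$ about the origin. Testing $\nu_j$ against monomials times a fixed cutoff shows that the moments of $\nu_{aj}$ of degree less than $2m$ are bounded. Their limits along a subsequence define $U_a$.

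Let $g$ be a $1$-test function, and let $R$ be $g$ minus its Taylor polynomial of degree $2m-1$ at the origin. The derivatives of $R$ of order less than $2m$ are $O(\eta_j)$ on the ball. The Kergin interpolant \cite{Ke,Mi}
\[
\sum_{l=0}^{r-1}\int_{\Sigma_l}D^lR(t_0x_1+\dots+t_lx_{l+1})[x-x_1,\ldots,x-x_l]\dd t,
\]
where $\Sigma_l$ is the standard simplex, is a polynomial in $x$ of degree less than $r$ which agrees with $R$ at $x_1,\ldots,x_r$. Its coefficients are $O(\eta_j)$. Hence $\nu_{aj}(R)=O(\eta_j)$ uniformly in $g$, which proves the convergence in norm. The last assertion follows from $N_1(\nu_j)=1$.
\end{proof}

\begin{lemma}\label{L2}
For every network and $\mu=\mu_\vt-\mu_{\vt'}$,
\[
\rho^2\asymp\int_0^1N_s(\mu)^2s^{2\kappa}\dd s,\qquad
h^2\asymp\sum_k\|\tau_k\mu\|_*^2\asymp\sum_k\int_0^1N_s(\tau_k\mu)^2s^{2\kappa}\dd s\lesssim\rho^2 .
\]
\end{lemma}

\begin{proof}
For compactly supported distributions define the norm
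\[
E(\nu)^2=\iint e^{-|x-y|^2}\dd\nu(x)\dd\nu(y)=c\int|\hat\nu(\omega)|^2e^{-|\omega|^2/4}\dd\omega .
\]
The function $x\mapsto\nu(e^{-|x-\cdot|^2})$ and its derivatives are $O(N_1(\nu))$, so $E\lesssim N_1$.

For measures with at most $2m$ atoms the converse also holds. Otherwise there is a sequence with $N_1(\nu_j)=1$ and $E(\nu_j)\to0$. By Lemma~\ref{L1} we may replace $\nu_j$ by the sum of the $U_a$ placed at the base points. We may also assume that the differences of base points converge or tend to infinity. The cross terms of groups that drift apart vanish in the limit. So $E(\nu_j)^2$ tends to a sum of terms $E(V)^2$, where each $V$ is a sum of translates of the $U_a$ to distinct points. Some $V$ is nonzero, a contradiction.

By scaling, such measures satisfy $N_s(\nu)^2\asymp s^\ell\int|\hat\nu|^2e^{-s^2|\omega|^2/4}\dd\omega$. Integrating against $s^{2\kappa}\dd s$ gives $\int_0^1N_s(\nu)^2s^{2\kappa}\dd s\asymp\|\nu\|_*^2$ for $\ell=1,2$.

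The function $\psi*\tau_k\mu$ vanishes outside $[0,T]$. The intensities and the $S_k$ are bounded above and away from zero. Therefore
\[
h^2\asymp\sum_k\|e^{-\gamma t}(\psi*\tau_k\mu)\|_2^2=\sum_k\|\phi*(e^{-\gamma t}\tau_k\mu)\|_2^2,\qquad\phi(t)=e^{-\gamma t}\psi(t).
\]
By $\mathscr F_2$ we have $|\hat\phi(\omega)|\asymp(1+|\omega|)^{-\kappa-1}$, so the last sum has the order of $\sum_k\|e^{-\gamma t}\tau_k\mu\|_*^2$. The factor $e^{-\gamma t}$ can be removed, since multiplication by a smooth compactly supported function is bounded in Sobolev norms. Finally, if $g$ is an $s$-test function, then $g\circ\tau_k$ is a bounded multiple of one. Thus $N_s(\tau_k\mu)\lesssim N_s(\mu)$.
\end{proof}

The next lemma passes from moments to symmetric polynomials, as in \cite{HMLM}, and then uses Ostrowski's continuity argument for roots.

\begin{lemma}\label{L3}
Let $\vt,\vt'$ be $m$-tuples in $\R^\ell$, $\mu=\mu_\vt-\mu_{\vt'}$ and $\eps=d(\vt,\vt')$. If the points of $\vt$ are at mutual distances at least $\Delta\geq0$, then for $0<s\leq1$,
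\begin{gather}
\frac{\eps}{s+\eps}\Bigl(\frac{\eps+\Delta}{s+\eps+\Delta}\Bigr)^{m-1}\lesssim N_s(\mu)\lesssim\frac{\eps}{s+\eps},\label{Ns}\\
N_s(\mu)\gtrsim\min\{1,N_1(\mu)/s\}.\label{N1}
\end{gather}
\end{lemma}

\begin{proof}
The upper bound holds because test functions are bounded by $1$ and have gradient $O(1/s)$. For the lower bounds we may assume that $\eps>0$ and that $\eta=N_s(\mu)$ is below a small constant.

Join two of the $2m$ points if their distance is at most $s$, and call the connected components clusters. A cluster has diameter at most $2ms$. It admits a cutoff $\chi$ which equals $1$ on it, vanishes at distance $s$ or more from it, and is a bounded multiple of an $s$-test function. The integer $\mu(\chi)$ is $O(\eta)$, hence zero. So each cluster contains equally many points of $\vt$ and $\vt'$.

If $g$ is a $1$-test function and $y$ lies in the cluster, then $(g-g(y))\chi/s$ is a bounded multiple of an $s$-test function. Summing over the clusters gives $N_1(\mu)\lesssim s\eta$, which proves \eqref{N1}.

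To prove the lower bound in \eqref{Ns}, rescale so that $s=1$. Consider a cluster with points $p_i,p_i'$, $i\leq r$. Put the origin at one of them and regard them as complex numbers. Let $P(z)=\prod_{i\leq r}(z-p_i)$ and $Q(z)=\prod_{i\leq r}(z-p_i')$. Testing against $z^l\chi$, $l\leq r$, and using Newton's identities, we see that the coefficients of $P-Q$ are $O(\eta)$. The roots of $P+t(Q-P)$, $0\leq t\leq1$, are bounded, so they satisfy $|P(z)|\lesssim\eta$. They trace continuous paths which match the $p_i$ with the $p_i'$.

In some cluster, one of these paths has endpoints at distance at least $\eps$. This path cannot be covered by $m$ discs of radius $\eps/(3m)$. It therefore contains a point $z$ at distance at least $\eps/(3m)$ from all $p_i$. All but at most one of the $p_i$ are also at distance at least $\Delta/2$ from $z$. Hence $\eta\gtrsim|P(z)|\gtrsim\eps(\eps+\Delta)^{r-1}$, which implies \eqref{Ns}.
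\end{proof}

Lemmas~\ref{L2} and~\ref{L3} give, for every network, $\vt\in\Theta_\Delta$ and $\vt'\in\A^m$,
\begin{equation}\label{compare}
\Omega(d,\Delta)\lesssim\rho^2\lesssim\Omega(d,1),\qquad
\max_k\Omega(d_k,0)\lesssim h^2\lesssim\max_k\Omega(d_k,1).
\end{equation}
We also have
\begin{equation}\label{growth}
\Omega(\eps,\Delta)\gtrsim\eps^{2\kappa+1},\qquad
\Omega(x\eps,\Delta)\gtrsim\sqrt x\,\Omega(\eps,\Delta),\qquad1\leq x\leq1/\eps .
\end{equation}
The first inequality comes from the range $s\leq\eps$. For the second, split the integral $\Omega(\eps,\Delta)$ at $s=\sqrt x\,\eps$. The lower part is at most $x^{-1/2}(x\eps)^{2\kappa+1}$. On the upper part the integrand is at most $4/x$ times that of $\Omega(x\eps,\Delta)$.

Put $R=\eps+\Delta$. On the ranges $s\leq\eps$, $\eps\leq s\leq R$ and $s\geq R$, the integrand of $\Omega$ has the orders $s^{2\kappa}$, $\eps^2s^{2\kappa-2}$ and $\eps^2R^{2m-2}s^{2\kappa-2m}$. In the five cases of \eqref{rates}, $\Omega(\eps,\Delta)$ therefore has the orders
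\[
\eps^{2\kappa+1},\quad\eps^2\ln(2+\Delta/\eps),\quad\eps^2R^{2\kappa-1},\quad\eps^2R^{2m-2}\ln(4/R),\quad\eps^2R^{2m-2}.
\]
Together with \eqref{growth}, this proves \eqref{rates}.

To avoid a logarithmic loss for the MLE, we bound the entropy of small Hellinger balls. This method was used for smooth mixtures in \cite{DWYZ,GvH}.

\begin{lemma}\label{L4}
For every network, all $\vt\in\A^m$ and all $x>0$,
\[
\Pb_\vt\Bigl(\sup_{\vt':\ nh^2(\vt,\vt')\geq x}L(\vt')/L(\vt)\geq e^{-cx}\Bigr)\leq Ce^{-cx}.
\]
\end{lemma}

\begin{proof}
\emph{Approximation of shifts.} Let $I=[y,y+s]$, with $y$ bounded and $s\leq1$. We claim that there are a space $V_I$ of bounded dimension and a function $F_I$ with $\|F_I\|_{L^2[0,T]}\lesssim s^{\kappa+1/2}$ such that, on $[0,T]$, each $\psi(\cdot-q)$, $q\in I$, differs pointwise by at most $F_I$ from an element of $V_I$.

For $\kappa=0$, take the span of $\psi(\cdot-y)$ and $F_I=\psi(\cdot-y)-\psi(\cdot-y-s)$. Then $\int F_I^2\leq\int F_I\leq s$.

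For $\kappa>0$, it suffices to treat $\phi=e^{-\gamma t}\psi$. Write $\phi=\sum_{l\geq0}\phi_l$, where $\phi_0$ contains the frequencies with $s|\omega|\leq1$, and $\phi_l$ those with $2^{l-1}<s|\omega|\leq2^l$. The series converges uniformly because $\hat\phi\in L^1$. Fix an integer $J\geq\kappa+1$ and expand $\phi_0(t-q)$ in $q$ about $y$ to degree $J-1$. The coefficients span a space of dimension at most $J$. The remainder is bounded by $s^{J-1}\int_I|\phi_0^{(J)}(t-q)|\dd q$, whose $L^2$ norm is at most $s^J\|\phi_0^{(J)}\|_2\lesssim s^{\kappa+1/2}$. For $l\geq1$,
\[
\Bigl\|\sup_{q\in I}|\phi_l(\cdot-q)|\Bigr\|_2^2\leq\|\phi_l\|_2^2+2s\|\phi_l\|_2\|\phi_l'\|_2\lesssim s^{2\kappa+1}2^{-2l\kappa}.
\]
Summing the square roots proves the claim.

\emph{Brackets.} Regard $(\lambda_k)_k$ as one function $\lambda$ on $K$ copies of $[0,T]$. Let $0<\eta\leq r\lesssim1$, and consider the ball $h(\vt,\vt')\leq r$. By \eqref{compare} and \eqref{growth}, the arrival times of all its members lie in $Km$ fixed intervals of length $Cr^{2/(2\kappa+1)}$. Cover these by $O((r/\eta)^2)$ intervals of length $c\eta^{2/(2\kappa+1)}$. There are at most $(Cr/\eta)^{2Km}$ ways to assign the arrival times to the small intervals.

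Fix an assignment. By the claim, the corresponding intensities lie pointwise within a fixed function of norm $O(\eta)$ of elements of a fixed space $V$ of bounded dimension. These elements lie in a ball of $V$ of radius $O(r)$, which we cover by $(Cr/\eta)^{\dim V}$ balls of radius $\eta$. If $(e_j)$ is an orthonormal basis of $V$, every element of such a ball differs from its center by at most $\eta(\sum_je_j^2)^{1/2}$ pointwise. Thus the intensities of the whole $h$-ball are covered by $(Cr/\eta)^C$ brackets $[l,u]$ with $\|u-l\|_2\lesssim\eta$. We truncate $l$ and $u$ to the interval $[\lambda_0,\lambda_0+m\max_{k,t}S_k(t)]$.

The likelihood ratio is that of $n$ independent Poisson processes of intensity $\lambda$. Let $f_\lambda$ be the density of one of them with respect to the unit Poisson process. If $l\leq\lambda\leq u$, then
\[
e^{-\int(u-l)}f_l\leq f_\lambda\leq e^{\int(u-l)}f_u .
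\]
By the affinity formula, this bracket has Hellinger size $O(\|u-l\|_2)$, and the Hellinger distance between the densities of the model has the order of $h$. So a Hellinger ball of radius $2\eps$ has bracketing entropy $H(\eta)\leq C\ln(2+\eps/\eta)$.

\emph{The likelihood ratio.} Theorem~1 of Wong and Shen \cite{WS} provides absolute constants $c_1,\ldots,c_4>0$ with the following property. Suppose that the Hellinger bracketing entropy of a class of densities satisfies
\[
\int_{\eps^2/2^8}^{\sqrt2\eps}H^{1/2}(\eta/c_3)\dd\eta\leq c_4\sqrt n\,\eps^2 .
\]
Then the supremum of the likelihood ratio over the members of the class at distance at least $\eps$ from the true density reaches $e^{-c_1n\eps^2}$ with probability at most $4e^{-c_2n\eps^2}$. For the ball of radius $2\eps$ the integral is $O(\eps)$, so the condition holds when $n\eps^2\geq C$. For large $x$, apply this with $\eps=c2^j\sqrt{x/n}$ and sum over $j\geq0$. For bounded $x$ the lemma is trivial.
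\end{proof}

\emph{Upper bounds.} Let the network be complete and $\vt\in\Theta_\Delta$. If $d(\hat\vt_n,\vt)>x\varphi_n(\Delta)$, then \eqref{compare} and \eqref{growth} give $nh^2(\vt,\hat\vt_n)\gtrsim\sqrt x$. Since $L(\hat\vt_n)\geq L(\vt)$, Lemma~\ref{L4} yields \eqref{tail}, and hence the upper bound in \eqref{minimax}. It also yields \eqref{rootn}, because $\rho\lesssim h$.

\emph{Lower bounds.} We have $\int\min(\mathrm d\Pb_\vt,\mathrm d\Pb_{\vt'})\geq\frac12e^{-nh^2}$. So if $nh^2\lesssim1$, then under one of the two parameters any estimator errs by at least half their distance, with probability bounded below. This applies to both $d$ and $\rho$.

Put $\eps=\varphi_n(\Delta)$, so that $\eps\leq\varphi_n(0)\to0$. Let $\vt$ be the vertices of a regular $m$-gon with side $\Delta+2\eps$ (a segment if $m=2$), centered at a fixed interior point of $\A$. Its circumradius is $R\asymp\eps+\Delta$. Obtain $\vt'$ by a rotation about the center that moves each vertex a distance $\eps$. Then $d(\vt,\vt')=\eps$, and both configurations lie in $\Theta_\Delta$ for suitable $n_0,\Delta_0$.

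The sum over the vertices of a polynomial of degree less than $m$ is invariant under rotation. We may therefore subtract from an $s$-test function its Taylor polynomial of degree $m-1$ at the center. The remainder has gradient $O(R^{m-1}s^{-m})$ on the disc of radius $R$. Thus
\[
N_s(\mu_\vt-\mu_{\vt'})\lesssim\min\{1,\ \eps/s,\ \eps R^{m-1}/s^m\}.
\]
Lemma~\ref{L2} gives $nh^2\lesssim n\Omega(\eps,\Delta)=1$ for every network. This proves the lower bound in \eqref{minimax}.

Finally, if the network is not complete, there are pairs with $h/\rho\to0$. As $\rho$ is bounded, we can choose integers $n\to\infty$ along this sequence with $nh^2\leq1$ and $n\rho^2\to\infty$. The two-point bound then excludes \eqref{rootn} for every estimator.
\end{proof}

\subsubsection{Limits for smooth, cusp type and change point type fronts}

Now let $\psi$ be a power front. Let $\Theta\subset\A^m$ be an open convex set in $\R^{2m}$ whose closure is disjoint from its images under the nontrivial permutations of the sources. In this subsection the MLE is taken over $\overline\Theta$. The BE $\tilde\vt_n$ is the posterior mean for a prior density which is continuous and positive on $\overline\Theta$.

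Fix $\vt_0=(p_1,\ldots,p_m)\in\Theta$. For $u=(u_1,\ldots,u_m)\in(\R^2)^m$ put $|u|=\max_i|u_i|$ and $v_{ik}=\langle\nabla\tau_k(p_i),u_i\rangle$. Below, $\sum_{k,\tau}$ runs over the detectors $k$ and the distinct arrival times $\tau$ at $D_k$. With the convention $y_+^0=\mathbf 1_{\{y\geq0\}}$, set
\[
f_{k\tau}(u,y)=\beta S_k(\tau)\sum_{i:\,\tau_k(p_i)=\tau}\bigl[(y-v_{ik})_+^\kappa-y_+^\kappa\bigr].
\]
Let $\Lambda_{k\tau}(y)$ equal $\lambda_k(\vt_0,\tau-)$ for $y<0$ and $\lambda_k(\vt_0,\tau)$ for $y\geq0$. It is constant if $\kappa>0$. We define a rate $\varphi_n\asymp\varphi_n(1)$ and a random field $Z$ as follows.

\emph{Smooth fronts.} For $\kappa\geq\frac12$, let $\ln Z(u)=\langle u,\zeta\rangle-\frac12u^\top\mathrm Iu$ with $\zeta\sim\mathcal N(0,\mathrm I)$, where
\begin{align*}
\kappa>\tfrac12:&\quad\varphi_n=n^{-1/2},&u^\top\mathrm Iu&=\sum_k\int_0^T\frac{S_k(t)^2}{\lambda_k(\vt_0,t)}\Bigl(\sum_iv_{ik}\psi'(t-\tau_k(p_i))\Bigr)^2\dd t,\\
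\kappa=\tfrac12:&\quad\varphi_n=(n\ln n)^{-1/2},&u^\top\mathrm Iu&=\sum_{k,\tau}\frac{\beta^2S_k(\tau)^2}{8\Lambda_{k\tau}}\Bigl(\sum_{i:\,\tau_k(p_i)=\tau}v_{ik}\Bigr)^2 .
\end{align*}

\emph{Cusp type fronts.} For $0<\kappa<\frac12$, let $\varphi_n=n^{-1/(2\kappa+1)}$ and, with independent two-sided Wiener processes $W_{k\tau}$,
\[
\ln Z(u)=\sum_{k,\tau}\Bigl[\Lambda_{k\tau}^{-1/2}\int_\R f_{k\tau}\dd W_{k\tau}(y)-\frac1{2\Lambda_{k\tau}}\int_\R f_{k\tau}^2\dd y\Bigr].
\]

\emph{Change point type fronts.} For $\kappa=0$, let $\varphi_n=n^{-1}$ and, with independent Poisson processes $\Pi_{k\tau}$ of intensities $\Lambda_{k\tau}(y)$,
\[
\ln Z(u)=\sum_{k,\tau}\Bigl[\int_\R\ln\Bigl(1+\frac{f_{k\tau}}{\Lambda_{k\tau}}\Bigr)\dd\Pi_{k\tau}(y)-\int_\R f_{k\tau}\dd y\Bigr].
\]

\begin{theorem}\label{T2}
Assume $\mathscr F_1$, let $\psi$ be a power front and let the network be complete. Then under $\Pb_{\vt_0}$,
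\[
\frac{\tilde\vt_n-\vt_0}{\varphi_n}\Longrightarrow\frac{\int uZ(u)\dd u}{\int Z(u)\dd u},\qquad\text{and, if }\kappa>0,\qquad\frac{\hat\vt_n-\vt_0}{\varphi_n}\Longrightarrow\operatorname*{argmax}_uZ(u).
\]
All polynomial moments converge. For $\kappa\geq\frac12$ the matrix $\mathrm I$ is positive definite and both limits are $\mathcal N(0,\mathrm I^{-1})$.
\end{theorem}

\begin{proof}
Like \cite{CDFK}, we use the Ibragimov--Khasminskii method. Put $\vt_u=\vt_0+\varphi_nu$ and $Z_n(u)=L(\vt_u)/L(\vt_0)$. On $\overline\Theta$ the sources are uniformly separated and $d(\vt,\vt')\asymp|\vt-\vt'|$. Completeness and \eqref{compare} give $h^2\asymp\Omega(|\vt-\vt'|,1)$. Using \eqref{growth} and the bound $\Omega(x\eps,1)\lesssim x^2\Omega(\eps,1)$ for $x\geq1$, we obtain
\begin{equation}\label{local}
\min\{|u-u'|^{1/2},|u-u'|^2\}\lesssim nh^2(\vt_u,\vt_{u'})\lesssim|u-u'|^{1/2}+|u-u'|^2 .
\end{equation}
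By the affinity formula,
\[
\Ex Z_n(u)^{1/2}\leq Ce^{-c|u|^{1/2}},\qquad
\Ex\bigl|Z_n(u)^{1/2}-Z_n(u')^{1/2}\bigr|^2\leq C(1+R^{3/2})|u-u'|^{1/2},
\]
the latter for $|u|,|u'|\leq R$. According to \cite[Theorem~1.10.2]{IH}, these two bounds and the convergence of the finite-dimensional distributions of $Z_n$ to those of $Z$ imply the assertions about the BE. We now verify that convergence.

Let $\kappa>0$ and $g_{k,u}=\lambda_k(\vt_u,\cdot)/\lambda_k(\vt_0,\cdot)-1$. Then $\|g_{k,u}\|_\infty\to0$, and $n\|g_{k,u}\|_2^2$ is bounded by \eqref{local}. Taylor's formula gives
\[
\ln Z_n(u)=\sum_k\int g_{k,u}\bigl(\mathrm dX_k-n\lambda_k(\vt_0,t)\dd t\bigr)-\frac n2\sum_k\int g_{k,u}^2\lambda_k(\vt_0,t)\dd t+o_{\Pb}(1).
\]
By the Lindeberg theorem, it suffices to find the limits of the covariances $n\sum_k\int g_{k,u}g_{k,u'}\lambda_k\dd t$. If $\kappa>\frac12$, then $\psi'\in L^2$. The shifts of $\psi$ are therefore differentiable in $L^2$, and the limit is $u^\top\mathrm Iu'$.

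If $\kappa\leq\frac12$, then $n\varphi_n^2\to0$. Since $\psi$ is Lipschitz away from zero, only arbitrarily small neighborhoods of the arrival times $\tau$ contribute, and only through the sources arriving at $\tau$. Substitute $t=\tau+\varphi_ny$ and use $(\tau_k(p_i+\varphi_nu_i)-\tau)/\varphi_n\to v_{ik}$. For bounded $v$ and $y\to\infty$,
\[
(y-v)^\kappa-y^\kappa=-\kappa vy^{\kappa-1}+O(y^{\kappa-2}).
\]
For $\kappa<\frac12$, dominated convergence gives the limit $\sum_{k,\tau}\Lambda_{k\tau}^{-1}\int f_{k\tau}(u,y)f_{k\tau}(u',y)\dd y$. For $\kappa=\frac12$, the integral of $1/(4y)$ dominates and $n\varphi_n^2\ln(1/\varphi_n)\to\frac12$. This gives $u^\top\mathrm Iu'$.

Let $\kappa=0$. Outside intervals of length $O(1/n)$ about the arrival times, the functions $\lambda_k(\vt_u,\cdot)$ and $\lambda_k(\vt_0,\cdot)$ differ by $O(1/n)$. This part contributes $o_{\Pb}(1)$ to $\ln Z_n$. On these intervals, in the variable $y=n(t-\tau)$, the observations converge in total variation to the independent processes $\Pi_{k\tau}$. The differences of intensities converge boundedly and almost everywhere to $f_{k\tau}$. This gives the stated $Z$.

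It remains to treat the MLE for $\kappa>0$. Let $u,u'$ be bounded and $g=\ln(\lambda(\vt_u)/\lambda(\vt_{u'}))$. Then $n\|g\|_2^2\lesssim|u-u'|^{1/2}$ and $\|g\|_\infty\lesssim|u-u'|^{\min(\kappa,1)}$. By the Cauchy--Schwarz inequality and \eqref{local}, the mean of $\ln Z_n(u)-\ln Z_n(u')$ is $O(\sqrt n\|g\|_2)$. Rosenthal's inequality gives, for every fixed $r\geq2$,
\[
\Ex|\ln Z_n(u)-\ln Z_n(u')|^r\lesssim(n\|g\|_2^2)^{r/2}+n\|g\|_2^2\|g\|_\infty^{r-2}.
\]
For large $r$, Kolmogorov's criterion shows that $\ln Z_n\Rightarrow\ln Z$ in the topology of uniform convergence on compact sets.

Lemma~\ref{L4} and \eqref{local} give $\Pb(\sup_{|u|\geq R}Z_n(u)>\frac12)\leq Ce^{-c\sqrt R}$, and this bound passes to $Z$. Hence $Z$ attains its maximum. The variance of $\ln Z(u)-\ln Z(u')$ is $\lim4nh^2(\vt_u,\vt_{u'})$, which is positive for $u\neq u'$. In particular $\mathrm I$ is positive definite. A continuous Gaussian field with nondegenerate increments has almost surely at most one maximizer \cite[Lemma~2.6]{KP}. The maximizers of $Z_n$ therefore converge in law, and the tail bound gives the convergence of moments.
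\end{proof}

\section{On identifiability}

We now determine how many detectors a complete network needs. Covering the detectors by perpendicular bisectors, as in \cite{CDFK,JZ}, deals with distinct sources. We must also deal with groups of colliding sources, which behave like derivatives of a point mass.

\begin{theorem}\label{T3}
Assume $\mathscr F$.
\begin{enumerate}
\item[(a)] If the detectors cannot be covered by $m$ lines, the network is complete.
\item[(b)] If $K\geq13\sqrt m$, then Lebesgue almost every network is complete. The exceptional set can be chosen independently of the front.
\item[(c)] If $K\leq\min\{\sqrt{m/2},\,\kappa/2\}$, no network of $K$ detectors is complete.
\end{enumerate}
In particular, for $\kappa\geq\sqrt{2m}$ the size of the smallest complete network lies between $\sqrt{m/2}$ and $\lceil13\sqrt m\rceil$.
\end{theorem}

The number $m$ in (a) cannot be lowered. Two interlaced regular $m$-gons are exchanged by the reflections in $m$ lines, and detectors on these lines cannot distinguish them \cite{JZ}. For $m=2$ this is the cross.

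\begin{proof}
By Lemma~\ref{L2}, for (a) and (b) it suffices to prove that
\begin{equation}\label{key}
N_s(\mu)\lesssim\max_kN_s(\tau_k\mu)\qquad\text{for all }\mu=\mu_\vt-\mu_{\vt'},\quad0<s\leq1.
\end{equation}
This assertion does not involve the front. Suppose that it fails. Then there are $\mu_j$ and $s_j$ with $\eta_j=N_{s_j}(\mu_j)>0$ and $N_{s_j}(\tau_k\mu_j)/\eta_j\to0$ for all $k$.

\emph{The limiting configuration.} Apply Lemma~\ref{L1} to the image of $\mu_j/\eta_j$ under $x\mapsto x/s_j$. Let $y_{aj}\in\A$ be the base point of the group $a$ in the original scale. Call $a$ \emph{active} if $U_a\neq0$. For an active group, let $r_a$ be the exact order of $U_a$. Then
\[
\sigma_a(\xi)=U_a\bigl(z\mapsto\langle\xi,z\rangle^{r_a}\bigr)
\]
is a nonzero homogeneous polynomial of degree $r_a$.

Pass to a subsequence on which $y_{aj}\to y_a$, the perpendicular bisector of $y_{aj}$ and $y_{bj}$ converges to a line $\ell_{ab}$ for $a\neq b$, and the limits
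\[
w^k_{ab}=\lim_j\bigl(\tau_k(y_{bj})-\tau_k(y_{aj})\bigr)/s_j\in[-\infty,\infty]
\]
exist. Say that the detector $k$ \emph{merges} $a$ and $b$ if $w^k_{ab}=0$. This is an equivalence relation. Say that $k$ \emph{isolates} an active group if it merges it with no other active group. We claim that
\begin{align}
k\text{ merges }a\neq b\quad&\Longrightarrow\quad D_k\in\ell_{ab},\label{merge}\\
k\text{ isolates }a\quad&\Longrightarrow\quad\sigma_a(y_a-D_k)=0.\label{isolate}
\end{align}
The distance from $D_k$ to the bisector of $y,y'$ is $|\tau_k(y)^2-\tau_k(y')^2|/(2|y-y'|)$. Since $|y_{aj}-y_{bj}|/s_j$ stays away from zero, \eqref{merge} follows.

For \eqref{isolate}, take a smooth compactly supported $\chi$ with $\chi(w)=w^{r_a}$ near zero, whose support contains none of the nonzero $w^k_{ab}$. The functions
\[
G_{bj}(z)=\chi\Bigl(\frac{\tau_k(y_{bj}+s_jz)-\tau_k(y_{aj})}{s_j}\Bigr)
\]
have uniformly bounded derivatives. Test $\tau_k\mu_j/\eta_j$ against $\chi((\cdot-\tau_k(y_{aj}))/s_j)$. The norm convergence in Lemma~\ref{L1} gives $\sum_bU_b(G_{bj})\to0$. If $w^k_{ab}\neq0$, then $G_{bj}$ vanishes near the origin for large $j$. Thus
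\begin{equation}\label{sum}
\sum_{b:\ w^k_{ab}=0}U_b(G_{bj})\longrightarrow0 .
\end{equation}
If $k$ isolates $a$, the sum equals $U_a(G_{aj})=\sigma_a(\nabla\tau_k(y_{aj}))$. Since $\nabla\tau_k(y_a)$ is a positive multiple of $y_a-D_k$, we get \eqref{isolate}.

\emph{Proof of (a).} The excess of a group is its number of points from $\vt$ minus its number of points from $\vt'$. The excesses sum to zero.

Suppose first that some excess is nonzero. Then $\eta_j$ stays away from zero, and $\eta_j\leq2m$. Hence each $U_b$ is $\delta_0$ times the excess of $b$, up to a common positive factor. Take $a$ with positive excess. By \eqref{sum}, every detector merges $a$ with a group of negative excess. There are at most $m$ such groups, so by \eqref{merge} the detectors lie on $m$ lines.

Suppose now that all excesses vanish. Let the active group $a$ contain $r$ points of each configuration. We claim that $r_a\leq r$. In the rescaled and translated coordinates, its points $z_i,z_i'$ tend to zero. The permutation-invariant polynomials in $r$ vectors are generated by the power sums $\sum_iz_i^\alpha$ with $1\leq|\alpha|\leq r$ (see \cite[Chapter~II, \S3]{We} and use Newton's identities). So a power sum of degree greater than $r$ is a polynomial in these generators. By homogeneity, this polynomial can be taken without linear terms. The generators of the two configurations tend to zero and differ by $O(\eta_j)$. Their power sums of degree greater than $r$ therefore differ by $o(\eta_j)$, which proves the claim.

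By \eqref{isolate}, the detectors that isolate $a$ lie on at most $r$ lines through $y_a$. There are at most $m-r$ other groups, so by \eqref{merge} the remaining detectors lie on at most $m-r$ lines. In both cases the assumption of (a) is contradicted.

\emph{Proof of (b).} Consider a semialgebraic family of plane algebraic curves, possibly reducible, whose parameter set has dimension at most $q$. For almost every network, no curve of the family contains more than $q$ detectors. Indeed, the $(q+1)$-tuples of points lying on a common curve form a semialgebraic set of dimension at most $2q+1$ in $\R^{2q+2}$. We apply this fact to finitely many families, which depend only on $m$.

First, the tuples of all bisectors of $t\leq2m$ distinct points form a semialgebraic set of dimension at most $2t$, and so does its closure. By \eqref{merge}, for almost every network:
\begin{equation}\label{G1}
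\text{for any }t\text{ groups, at most }2t\text{ detectors merge some two of them.}
\end{equation}

Second, we show that $\sigma_a$ belongs to a family of small dimension. This is the classical apolarity argument for binary forms. Put $J=\lfloor2\sqrt m\rfloor$. The polynomials of degree at most $J$ form a space of dimension $(J+1)(J+2)/2>2m$. So one of them, of unit norm, vanishes at all rescaled and translated points of the group $a$. A limit along a subsequence is a polynomial $g\neq0$ with $gU_a=0$. Let $g_0$ be its lowest nonzero homogeneous part, of degree $q\leq J$. Then $g_0(\partial_\xi)\sigma_a=0$. This is trivial if $q>r_a$. Otherwise $g_0(\partial_\xi)\sigma_a$ is a multiple of
\[
U_a\bigl(g_0(z)\langle\xi,z\rangle^{r_a-q}\bigr)=U_a\bigl(g(z)\langle\xi,z\rangle^{r_a-q}\bigr)=0 .
\]
In particular $q\geq1$. On binary forms of a given degree, the operator $g_0(\partial)$ is adjoint to multiplication by $g_0$, which is injective. Its kernel therefore has dimension at most $q$. For given degrees, the triples $(y,g_0,\sigma)$ with $y\in\R^2$, $g_0$ and $\sigma$ of unit norm, and $g_0(\partial)\sigma=0$ thus form a set of dimension at most $2+q+(q-1)\leq2J+1$. Apply the fact above to the curves $\{D:\sigma(y-D)=0\}$. By \eqref{isolate}, for almost every network:
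\begin{equation}\label{G2}
\text{each active group is isolated by at most }2J+1\text{ detectors.}
\end{equation}

We combine \eqref{G1} and \eqref{G2} by random sampling, in the manner of Katz and Trevisan \cite{KT}. Let $M\geq1$ be the number of active groups, and let $M_k\leq2m$ be the number of those not isolated by $k$. By \eqref{G2}, $\sum_kM_k\geq M(K-2J-1)$. The detector $k$ merges at least $M_k/3$ disjoint pairs of active groups. Keep each active group independently with probability $\sqrt{3/(2m)}$. The probability that $k$ merges some pair of kept groups is at least $1-e^{-M_k/(2m)}\geq0.63\,M_k/(2m)$. Taking expectations in \eqref{G1}, we get
\[
0.63\,\frac{M(K-2J-1)}{2m}\leq2M\sqrt{\frac3{2m}} .
\]
Hence $K\leq2J+1+7.8\sqrt m<13\sqrt m$, a contradiction.

\emph{Proof of (c).} Fix an interior point $y$ of $\A$, and now put $J=2K-1$. The functionals $U(g)=\sum_{1\leq|\alpha|\leq J}c_\alpha\partial^\alpha g(y)$ form a space of dimension $J(J+3)/2=J(K+1)$. So some $U\neq0$ satisfies the $JK$ linear conditions
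\[
U\bigl((\tau_k-\tau_k(y))^l\bigr)=0,\qquad1\leq l\leq J,\quad1\leq k\leq K.
\]
By Taylor's formula, $\tau_kU=0$ for all $k$.

We approximate $U$ by multiples of differences of configurations. Choose $J(J+1)/2\leq2K^2\leq m$ nodes $z_i$ at which interpolation by polynomials of degree at most $J-1$ is uniquely solvable. The number $U(g)$ is a combination of derivatives of $\nabla g$ at $y$ of order at most $J-1$. Replace $\nabla g$ in it by its interpolant at the points $y+\eta z_i$. This gives vectors $b_i(\eta)$ with
\[
\Bigl|U(g)-\sum_i\langle b_i(\eta),\nabla g(y+\eta z_i)\rangle\Bigr|\lesssim\eta\|g\|_{C^{2K}} .
\]
Let $\vt'$ have sources at the points $y+\eta z_i$, and any remaining sources at $y$. Obtain $\vt$ by moving the former by $tb_i(\eta)$. If $\eta\to0$ and $t=t(\eta)\to0$ fast enough, then $t^{-1}(\mu_\vt-\mu_{\vt'})\to U$ in the norm dual to $C^{2K}$. The images under $\tau_k$ tend to zero in the corresponding norm on the line.

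Since $\kappa\geq2K$, the spaces $H^{\kappa+3/2}(\R^2)$ and $H^{\kappa+1}(\R)$ embed in $C^{2K}$. Both convergences therefore hold in the norms $\|\cdot\|_*$. Thus $\rho/t\to\|U\|_*>0$, while $h/t\to0$ by Lemma~\ref{L2}. The network is not complete.
\end{proof}

For two sources, Theorem~\ref{T3}(a) excludes all pairs of lines, whereas the criterion of \cite{CDFK} excludes only orthogonal ones. The next theorem shows what happens in between.

\begin{theorem}\label{T4}
Assume $\mathscr F$. Let $m=2$, let $\A$ be convex and let the detectors not be collinear. Put $\mathcal R_n=\inf_{\bar\vt_n}\sup_{\vt\in\A^2}\Ex_\vt\,d(\bar\vt_n,\vt)$.
\begin{enumerate}
\item[(a)] If no two lines meeting in $\A$ cover the detectors, then $\mathcal R_n\asymp\varphi_n(0)$.
\item[(b)] If two lines meeting in the interior of $\A$ cover the detectors, but no cross with center in $\A$ does, then $\mathcal R_n\asymp\sqrt{\varphi_n(1)}$.
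\end{enumerate}
In both cases the MLE attains the rate.
\end{theorem}

For example, place four detectors at the corners of a non-square rectangle whose center is interior to $\A$. They do not lie on a cross, yet for change point type fronts the minimax error has order $n^{-1/2}$. A fifth detector in general position improves it to $n^{-1}$.

\begin{proof}
Write the sources of $\vt$ as $z\pm v$ and those of $\vt'$ as $z'\pm v'$, with $z,z'\in\A$. The squared arrival times for $\vt$ are $A_k\pm2B_k$, where
\[
A_k=|z-D_k|^2+|v|^2,\qquad B_k=\langle v,z-D_k\rangle .
\]
The differences $A_k-A_l$ are affine in $z$, and the detectors are not collinear. Hence
\begin{equation}\label{mid}
|z-z'|+\bigl||v|^2-|v'|^2\bigr|\lesssim\max_k|A_k-A_k'| .
\end{equation}
Put $w_\pm=v\pm v'$. Then $d\leq|z-z'|+\min_\pm|w_\pm|$ and
\begin{equation}\label{w}
\langle w_+,w_-\rangle=|v|^2-|v'|^2,\qquad\langle w_\pm,z-D_k\rangle=B_k\pm B_k'+O(|z-z'|).
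\end{equation}

In case (a), for any $z\in\A$ and any two unit vectors, some $z-D_k$ is orthogonal to neither of them. By compactness,
\[
\min_\pm|w_\pm|\lesssim\max_k\min_\pm|\langle w_\pm,z-D_k\rangle| .
\]
Also $|A_k-A_k'|+\bigl||B_k|-|B_k'|\bigr|\lesssim d_k$. So \eqref{mid} and \eqref{w} give $d\lesssim\max_kd_k$, and \eqref{compare} gives $h^2\gtrsim\Omega(d,0)$. The upper bound follows from Lemma~\ref{L4} and \eqref{growth}. The lower bound is part of Theorem~\ref{T1}.

In case (b), compactness and the absence of a cross give
\[
|w_+||w_-|\lesssim|\langle w_+,w_-\rangle|+\max_k|\langle w_+,z-D_k\rangle\langle w_-,z-D_k\rangle| .
\]
The numbers $A_k$ and $B_k^2$ are polynomials in the second and fourth power sums of the arrival times. Hence $|A_k-A_k'|+|B_k^2-(B_k')^2|\lesssim N_1(\tau_k\mu)$, where $\mu=\mu_\vt-\mu_{\vt'}$. By \eqref{mid} and \eqref{w}, $d^2\lesssim\max_kN_1(\tau_k\mu)$. Now \eqref{N1} and Lemma~\ref{L2} give $h^2\gtrsim\Omega(d^2,1)$. Lemma~\ref{L4} and \eqref{growth} yield the upper bound.

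For the lower bound, let $z=z'$ be the intersection of the two lines. Take for $w_\pm$ their normals of length $\eps=\sqrt{\varphi_n(1)}$. Then $d=\eps$, $|B_k|=|B_k'|$ and $|A_k-A_k'|\leq\eps^2$ for all $k$. The arrival times are bounded away from zero, so $d_k\lesssim\eps^2$. By \eqref{compare}, $nh^2\lesssim n\Omega(\eps^2,1)=1$, and the two-point bound applies.
\end{proof}

\section{Discussions}

The order $\sqrt m$ is the cost of optimality for every pair of configurations, or equivalently of \eqref{rootn}. The worst-case rate $\varphi_n(0)$ alone needs fewer detectors. Up to known constants, the squared arrival times are the scalar products of the points $(p_i,|p_i|^2)\in\R^3$ with the vectors $(-2D_k,1)$. For almost every list of $O(\ln m\ln\ln m)$ vectors, the sorted products determine any $m$ points \cite[Theorem~1.1]{LS}, and injectivity of this map implies that it is bi-Lipschitz \cite[Theorem~1.2]{BHS}. Such networks satisfy $d\lesssim\max_kd_k$, so the proof of Theorem~\ref{T4}(a) gives the rate $\varphi_n(0)$. For $\kappa<\frac12$ they are even complete, by \eqref{compare}. Some smoothness assumption in Theorem~\ref{T3}(c) is therefore necessary. We have not determined the smallest size of a complete network for all $\kappa$.

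We have assumed identical sources, as in the identifiability theorem of \cite{CDFK}. The limit theorems of that paper also allow two different signals, and they include efficiency of the constants. These aspects are not extended here. In Theorem~\ref{T2} the true parameter is fixed, while Theorem~\ref{T1} is uniform. Our constants come from compactness arguments, and their dependence on $m$ and on the network is not explicit.

It would be interesting to find the analogues of \eqref{rates} and of Theorem~\ref{T3} when the strengths of the sources or the moments at which they start are also unknown.

\end{document}
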